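\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\Id{\operatorname{Id}}
\def\rank{\operatorname{rank}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\def\Re{\operatorname{Re}}
\title{Algebraic Condition Number, Triangular Contractions\\ and Matrix Rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ailon conjectured that an algorithm made of plane rotations and scalings, with algebraic condition number $\kappa$, can beat the FFT by a factor of at most $O(\log\kappa)$. The published trade-offs are polynomial in $\kappa$.

The main result here is a structure theorem whose exponent is polylogarithmic in $\kappa$. Suppose an orthogonal matrix is computed in place by $m$ gates with algebraic condition number at most $\kappa$. Then for every $r\le m$ it is, up to spectral error $\delta$, a matrix of rank at most $r$ plus a matrix with $2^{O((m/r)\log^2(\kappa/\delta))}$ nonzeros per row and norm $(\kappa/\delta)^{O(1)}$. Unlike Valiant's classical theorem, this assumes nothing about depth. Hence every orthogonal matrix that is Valiant-rigid, robustly to constant spectral error, needs $\Omega(n\log n/\log^2\kappa)$ gates. If instead $\kappa$ bounds the product of the constants along each path, as in Ailon's small-angle problem, the bound is $\Omega(n\log n/\log\kappa)$, even with unlimited extra memory.

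The Fourier matrix is not rigid, and we do not settle the conjecture for it. We reduce a polylogarithmic form of the conjecture to a question about the Fourier matrix that does not mention algorithms. We also give an approximate converse, at polynomial cost and using extra memory, to the inequality between the geometric and the algebraic condition number.
\end{abstract}

\section{Introduction}

Let $F$ denote the normalized Walsh--Hadamard matrix of order $n$, or the real representation of the normalized discrete Fourier transform of order $n/2$. Both are orthogonal, and both have entries of absolute value at most $\sqrt{2/n}$. The FFT \cite{CT} applies $F$ with $O(n\log n)$ plane rotations.

Ailon \cite{A13} showed by an entropy argument that this many rotations are necessary. He then allowed gates that scale a coordinate, and proved a bound of $\Omega(n\log n/\kappa)$ when all intermediate matrices have condition number at most $\kappa$ \cite{A16}. In \cite{Apara} he replaced the scaling constants by powers of an indeterminate. This gave a larger quantity, the \emph{algebraic} condition number, and the bound $\Omega(n\log n/\sqrt\kappa)$ in terms of it. The main open question of that paper is the following.

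\begin{conjecture}[Ailon \cite{Apara}]\label{conj:ailon}
An in-place algorithm for $F$ with algebraic condition number at most $\kappa\geq2$ has $\Omega(n\log n/\log\kappa)$ gates.
\end{conjecture}

A related test case is the small-angle problem \cite{AY,A19}. It asks for the number of rotations needed to compute
\[
X_\alpha(Q)=\begin{pmatrix}\cos\alpha\,\Id&\sin\alpha\,Q\\-\sin\alpha\,Q^T&\cos\alpha\,\Id\end{pmatrix}
\]
when $Q=F$. The conjectured lower bound is $\Omega(n\log n/\log(1/\alpha))$. The best published dependence on the angle is $\Omega(\sqrt\alpha\,n\log n)$ \cite{A26}.

Speedups of the FFT are now known to exist \cite{OAI}. With unrestricted coefficients the complexity of $F$ is $\Theta(n\sqrt{\log n})$, by work of OpenAI and of Alman; see the account in \cite[Section 14.3]{Ye}. Conjecture~\ref{conj:ailon} asks how much ill-conditioning such speedups require.

A different approach to linear circuits is due to Valiant \cite{V}. He showed that a circuit of linear size and logarithmic depth computes the sum of a matrix of rank $o(n)$ and a matrix with $n^{o(1)}$ nonzeros per row. Matrices with no such decomposition are called rigid. His argument removes edges from the circuit graph. It needs the depth bound, and it stops at size about $n\log\log n$. Variants of rigidity with bounded entries were studied by Lokam \cite{L} and by Kashin and Razborov \cite{KR}.

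\subsection{Our Contribution}

We prove an approximate version of Valiant's theorem for algebraically well conditioned algorithms (Theorem~\ref{thm:main}). It holds at every depth. It gives $n^{o(1)}$ nonzeros per row for all sizes $o(n\log n/\log^2\kappa)$, and it bounds the norm of the sparse part.

It follows that for a robustly rigid orthogonal matrix, beating $n\log n$ by a factor $b$ forces $\kappa\ge2^{\Omega(\sqrt b)}$. For such a matrix $Q$, the small-angle problem obeys the conjectured bound $\Omega(n\log n/\log(1/\alpha))$ (Corollary~\ref{cor:rigid}).

The polynomial loss in the entropy method has a simple source. Removing the scalings leaves a unitary computation in which the target has amplitude $\kappa^{-O(1)}$, and so carries only a polynomially small share of the entropy. We instead approximate the unitary computation with an error \emph{exponentially} small in the length of the paths that are kept. This is possible because the gate equations of an acyclic unitary circuit have few small singular values. Those few directions form the low-rank part. On all other directions a polynomial of low degree inverts the equations.

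There are two limitations. First, Corollary~\ref{cor:rigid} is a criterion, like Valiant's theorem, and we supply no explicit family that meets it. Second, $F$ does not meet it \cite{AW,DL}, so \emph{Conjecture~\ref{conj:ailon} remains open}. For $F$ we obtain a bound polynomial in $\kappa$ with unlimited extra memory, and a reduction of the polylogarithmic bound to rigidity against changes of bounded norm (Section~\ref{sec:fourier}).

Finally, \cite{Apara} asks whether ordinary well conditioning implies algebraic well conditioning in some weak sense. Theorem~\ref{thm:converse} gives one such sense. An in-place algorithm for an orthogonal matrix, with $nd$ gates and ordinary condition number $\kappa$, can be replaced by $O(\kappa nd^2/\delta^2)$ rotations. The replacement uses extra memory and has root-mean-square error $\delta$.

\section{Computational Model and Notation}

The machine state is a vector in $\R^\ell$, where $\ell\ge n\ge2$. Initially it is the input padded with zeros. A \emph{rotation} gate applies a $2\times2$ orthogonal matrix to two coordinates. A \emph{constant} gate multiplies one coordinate by some $c>0$. We write $M^{(t)}$ for the product of the first $t$ gates, and $m$ for the number of gates.

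The algorithm \emph{computes} $Q\in\R^{n\times n}$ if $Q$ is the top left block of $M^{(m)}$. Nothing is required of the other outputs. The algorithm is \emph{in place} if $\ell=n$. Its \emph{geometric} condition number is $\max_t\|M^{(t)}\|\,\|(M^{(t)})^{-1}\|$.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the positive semidefinite order, $\iota=\sqrt{-1}$, and $\log$ has base $2$. A matrix is \emph{$s$-sparse} if each row and each column has at most $s$ nonzero entries.

\subsection{Algebraic Condition Number, Range and Gain}

For $z\in\C$, replace each constant $c$ by $c^z$. Then $M^{(t)}$ becomes a finite sum
\[
M^{(t)}(z)=\sum_{\gamma\in\Gamma_t}\gamma^zM^{(t)}_\gamma,\qquad \Gamma_t\subset\R_{>0},\quad M^{(t)}_\gamma\ne0 .
\]
The \emph{algebraic condition number} is $\max_t(\max\Gamma_t/\min\Gamma_t)$. This is the group algebra form of the definition in \cite{Apara}.\footnote{That paper also gives a definition by rounding the constants and passing to a limit. The resulting number is at least ours. Indeed, for fine enough rounding each $M^{(t)}_\gamma$ is a sum of coefficients of the rounded algorithm at points near $\gamma$, and one of these must be nonzero. So our results hold for either definition.}

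Write $M(z)=M^{(m)}(z)$. Then $M(1)=M^{(m)}$, and for imaginary $z$ every gate of $M(z)$ is unitary. With extra memory we must also fix the overall scale, and we use two ways of doing so.

\begin{definition}
The \emph{range} of an algorithm is the least $\kappa$ such that $\Gamma_m\subset[1/\kappa,\kappa]$.

To define its \emph{gain}, start with $g_i=1$ for every coordinate $i$. A constant $c$ on coordinate $i$ replaces $g_i$ by $cg_i$. A rotation on $i,j$ replaces both $g_i$ and $g_j$ by $\max(g_i,g_j)$. The gain is the final value of $\max_{i\le n}g_i$.
\end{definition}

Thus the gain is the largest product of constants along a path to an output. The range counts only those products that survive cancellation. The next lemma is the maximum modulus argument of \cite{Apara} in our notation.

\begin{lemma}\label{lem:growth}
If the range is at most $\kappa$, then $\|M(z)\|\le\kappa^{|\Re z|}$ for all $z$. For an in-place algorithm computing an orthogonal matrix, the range is at most the algebraic condition number.
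\end{lemma}
\begin{proof}
Let $\gamma_+=\max\Gamma_m$ and $\gamma_-=\min\Gamma_m$. The function $\gamma_+^{-z}M(z)$ is analytic and bounded on $\Re z\ge0$, and has norm $1$ on the imaginary axis. By the Phragm\'en--Lindel\"of principle, $\|M(z)\|\le\gamma_+^{\Re z}$ on this half-plane. Likewise $\|M(z)\|\le\gamma_-^{\Re z}$ on $\Re z\le0$. This proves the first claim.

Checking gate by gate shows that $M(-1)$ is the inverse transpose of $M(1)$. If $M(1)$ is orthogonal, both have norm $1$, so $\gamma_-\le1\le\gamma_+$. Hence $\gamma_+$ and $1/\gamma_-$ are both at most $\gamma_+/\gamma_-$.
\end{proof}

\subsection{The Main Result}

\begin{theorem}\label{thm:main}
Let an algorithm with $m$ gates, on any number of coordinates, compute $Q$. Let $\kappa\ge2$, $0<\delta\le1/2$ and $0<r\le m$, and put $\lambda=\log(\kappa/\delta)$. In each of the following cases there are real matrices $S,R,E$ with
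\[
Q=S+R+E,\qquad \rank R\le r,\qquad \|E\|\le\delta .
\]
\begin{enumerate}
\item[(a)] If the gain is at most $\kappa$, then $S$ is $2^{O(\lambda m/r)}$-sparse and $\|S\|=O(\kappa\lambda)$.
\item[(b)] If the range is at most $\kappa$, then $S$ is $2^{O(\lambda^2m/r)}$-sparse and $\|S\|\le(\kappa/\delta)^{O(1)}$.
\end{enumerate}
The implied constants are absolute. Case (b) includes all in-place algorithms for orthogonal $Q$ with algebraic condition number at most $\kappa$.
\end{theorem}

\begin{definition}
A family of $n\times n$ matrices $Q$ is \emph{robustly rigid} if there are constants $\rho,\beta,\delta\in(0,1/2]$ with the following property. For all large $n$ there is no decomposition $Q=S+R+E$ in which $S$ is $n^\beta$-sparse, $\rank R\le\rho n$ and $\|E\|\le\delta$.
\end{definition}

\begin{corollary}\label{cor:rigid}
Let $Q$ be a robustly rigid family of orthogonal matrices. Let $\kappa\ge2$ and $0<\alpha\le1/2$; both may depend on $n$.
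\begin{enumerate}
\item[(i)] Computing $Q$ in place with algebraic condition number at most $\kappa$ takes $\Omega(n\log n/\log^2\kappa)$ gates.
\item[(ii)] Computing $Q$ with gain at most $\kappa$ takes $\Omega(n\log n/\log\kappa)$ gates, with any amount of extra memory.
\item[(iii)] Computing $X_\alpha(Q)$ by rotations takes $\Omega(n\log n/\log(1/\alpha))$ gates.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $\rank(M^{(m)}-\Id)\le2m$, rigidity gives $m>\rho n/2$. Apply Theorem~\ref{thm:main} with $r=\rho n/2$. The sparsity bound must exceed $n^\beta$, and $\lambda=O(\log\kappa)$. This gives (i) and (ii).

For (iii), add $n$ swaps and $n$ constant gates of value $1/\sin\alpha$ to the circuit. The result computes $Q$ with gain $1/\sin\alpha$. The original circuit touches all $2n$ coordinates, so it has at least $n$ gates, and the additions at most triple its size. Now use (ii).
\end{proof}

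The next two sections prove Theorem~\ref{thm:main}.

\section{Circuits of Contractions}

A \emph{contraction} is a complex matrix of norm at most $1$. The main step is the following.

\begin{lemma}\label{lem:key}
Let $U$ be a product of $m$ gates on $\C^\ell$, each applying a $2\times2$ contraction to two coordinates. Let $0<r\le m$ and $0<\delta\le1/2$. Then $U=S+R+E$, where
\[
\rank R\le r,\qquad\|E\|\le\delta,\qquad\|S\|=O(\log(1/\delta)),
\]
and $S$ is $(1/\delta)^{O(m/r)}$-sparse. If the gates are real, so are $S$, $R$ and $E$.
\end{lemma}

\subsection{The Gate Equations}

We use the transfer function description of a circuit, which also underlies \cite{A26}. Let $q=2m$, and let $w\in\C^q$ list the outputs of the gates in order of execution. Let $x$ be the input and $y$ the final state. The gates impose the equations
\begin{equation}\label{eq:system}
\begin{pmatrix}w\\y\end{pmatrix}=\mathcal U\begin{pmatrix}w\\x\end{pmatrix},
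\qquad \mathcal U=\begin{pmatrix}W&B\\C&D\end{pmatrix}.
\end{equation}
Each coordinate of $(w,x)$ is consumed exactly once, either by a later gate or as a coordinate of $y$. Hence $\mathcal U$ is a permutation followed by the direct sum of the $m$ gates and $\Id_\ell$. In particular $\mathcal U$ is a $2$-sparse contraction.

The block $W$ is strictly lower triangular, since a gate reads only earlier values. With $A=\Id-W$ we get
\[
U=D+CA^{-1}B,\qquad \|A\|\le2,\qquad A+A^*\succeq0 .
\]
Fix a singular value decomposition $A=X\Sigma Y^*$, with singular values $\sigma_1,\dots,\sigma_q\in(0,2]$.

\subsection{Few Singular Values Are Small}

The next lemma is a finite-dimensional relative of the theorems of Krein and Macaev on Volterra operators and triangular truncation \cite{GK}. Its proof is where the absence of cycles is exploited.

\begin{lemma}\label{lem:count}
For every $\eta>0$, at most $3q\eta$ of the $\sigma_j$ are smaller than $\eta$.
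\end{lemma}
\begin{proof}
By triangularity, $\det A=1$ and $\det(A+\eta\Id)=(1+\eta)^q$. Since $A+A^*\succeq0$,
\[
A^*A+\eta^2\Id\preceq(A+\eta\Id)^*(A+\eta\Id).
\]
Take determinants and divide by $\prod_j\sigma_j^2=1$. This gives
\[
\prod_j(1+\eta^2/\sigma_j^2)\le(1+\eta)^{2q}\le e^{2q\eta}.
\]
Every factor on the left is at least $1$, and those with $\sigma_j<\eta$ exceed $2$. Their number is at most $2q\eta/\ln2\le3q\eta$.
\end{proof}

We also need the fact that directions with small singular values are weakly coupled to the inputs and outputs. For a function $h$ on $(0,2]$, put
\[
[h]=C\,Y\,h(\Sigma)\,X^*B .
\]
In this notation $U=D+[1/\sigma]$.

\begin{lemma}\label{lem:coupling}
For every $\eta>0$ and every $h$,
\begin{align}
\|[h]\|&\le\frac1\eta\max_j\,(\sigma_j^2+\eta^2)\,|h(\sigma_j)|,\label{eq:coupling}\\
\Big\|D+\Big[\frac{\sigma}{\sigma^2+\eta^2}\Big]\Big\|&\le1 .\label{eq:passive}
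\end{align}
\end{lemma}
\begin{proof}
Since $\mathcal U$ is a contraction and $(A-\eta\Id)^*(A-\eta\Id)\succeq0$,
\[
C^*C\preceq\Id-W^*W=A+A^*-A^*A\preceq A+A^*\preceq(A^*A+\eta^2\Id)/\eta .
\]
In the same way $BB^*\preceq(AA^*+\eta^2\Id)/\eta$. So the two matrices
\[
CY(\Sigma^2+\eta^2\Id)^{-1/2}\qquad\text{and}\qquad(\Sigma^2+\eta^2\Id)^{-1/2}X^*B
\]
have norm at most $\eta^{-1/2}$. This gives (\ref{eq:coupling}).

For (\ref{eq:passive}), let $N=\eta^2(A^*)^{-1}=\eta^2X\Sigma^{-1}Y^*$. The matrix in (\ref{eq:passive}) equals $D+C(A+N)^{-1}B$. We have
\[
N+N^*=\eta^2(A^*)^{-1}(A+A^*)A^{-1}\succeq0,
\]
so $\|(\Id+N)w\|\ge\|w\|$ for all $w$. Given $x$, put $w=(A+N)^{-1}Bx$ and $y=Cw+Dx$. Then $\mathcal U$ maps $(w,x)$ to $((\Id+N)w,y)$. Hence
\[
\|w\|^2+\|y\|^2\le\|(\Id+N)w\|^2+\|y\|^2\le\|w\|^2+\|x\|^2 .\qedhere
\]
\end{proof}

\subsection{The Polynomial}

\begin{lemma}\label{lem:poly}
For $0<\eta\le1$ and $0<\delta\le1/2$ there is an even real polynomial $\varphi$ of degree $L=O(\log(1/\delta)/\eta)$ such that $\varphi(0)=1$ and
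\begin{enumerate}
\item[(1)] $\sigma|\varphi(\sigma)|\le\eta$ and $|1-\varphi(\sigma)|\le L\sigma$ for $\sigma\in[0,2]$;
\item[(2)] $\sigma|\varphi(\sigma)|\le\delta\eta/2$ for $\sigma\in[\eta,2]$.
\end{enumerate}
\end{lemma}
\begin{proof}
This is a standard Chebyshev construction. Let $T_a$ be the Chebyshev polynomial of degree $a$. Take $a=\lceil\ln(4/\delta)/\eta\rceil$, and let $j$ be the least odd integer with $j\ge2/\eta$. Put $\varphi=\varphi_1\varphi_2$, where
\[
\varphi_1(\sigma)=T_a\Big(\frac{4+\eta^2-2\sigma^2}{4-\eta^2}\Big)\Big/\,T_a\Big(\frac{4+\eta^2}{4-\eta^2}\Big),
\qquad
\varphi_2(\sigma)=\pm\frac{T_j(\sigma/2)}{j\sigma/2},
\]
and the sign makes $\varphi_2(0)=1$. The degree is $L=2a+j-1\geq2$.

The denominator of $\varphi_1$ is at least $\frac12\big(\frac{2+\eta}{2-\eta}\big)^a\ge\frac12e^{a\eta}\ge2/\delta$. On $[\eta,2]$ the numerator has absolute value at most $1$, so $|\varphi_1|\le\delta/2$ there. On $[0,\eta]$ we have $0\le\varphi_1\le1$, because $T_a$ increases on $[1,\infty)$.

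For odd $j$ and $|u|\le1$ we have $|T_j(u)|\le\min(1,j|u|)$. Hence $|\varphi_2|\le1$ and $\sigma|\varphi_2|\le2/j\le\eta$ on $[0,2]$. This proves (2) and the first half of (1).

Finally, $|\varphi|\le1$ on $[-2,2]$, so Bernstein's inequality gives $|\varphi'|\le L$ on $[0,1]$. For $\sigma\in[1,2]$ we have $|1-\varphi|\le2\le L\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Put $\eta=r/(3q)\le1/6$ and take $\varphi$ from Lemma~\ref{lem:poly}. Define
\[
S=D+\Big[\frac{1-\varphi}\sigma\Big],\qquad
R=\Big[\frac\varphi\sigma\,\mathbf 1_{\sigma<\eta}\Big],\qquad
E=\Big[\frac\varphi\sigma\,\mathbf 1_{\sigma\ge\eta}\Big].
\]
These add up to $U$, and they are real if the gates are.

\emph{Rank and error.} Lemma~\ref{lem:count} gives $\rank R\le3q\eta=r$. By (\ref{eq:coupling}) and Lemma~\ref{lem:poly}(2),
\[
\|E\|\le\frac2\eta\max_{\eta\le\sigma\le2}\sigma|\varphi(\sigma)|\le\delta .
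\]

\emph{Sparsity.} Since $\varphi$ is even and $\varphi(0)=1$, we can write $1-\varphi(\sigma)=\sigma^2\psi(\sigma^2)$ for a polynomial $\psi$. Then
\[
S=D+C\,\psi(A^*A)A^*\,B .
\]
The matrices $A$ and $A^*$ are $3$-sparse. The matrix $\psi(A^*A)A^*$ is a linear combination of one product of them for each odd length below $L$, so it is $3^L$-sparse. Thus $S$ is $(2+4\cdot3^L)$-sparse, where $L=O((m/r)\log(1/\delta))$.

\emph{Norm.} The matrix $S$ differs from the contraction in (\ref{eq:passive}) by $[h]$, where
\[
h=\frac{1-\varphi}\sigma-\frac\sigma{\sigma^2+\eta^2},
\qquad
(\sigma^2+\eta^2)\,h=\eta^2\,\frac{1-\varphi}\sigma-\sigma\varphi .
\]
By (\ref{eq:coupling}) and Lemma~\ref{lem:poly}(1), $\|[h]\|\le\eta L+1$. Hence $\|S\|\le\eta L+2=O(\log(1/\delta))$.
\end{proof}

\section{Removing the Constant Gates}

Passing to a submatrix increases neither rank, nor norm, nor the number of nonzeros in a row or column. We use this without further comment.

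\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $G_t=\diag(g_1,\dots,g_\ell)$ after $t$ steps, and let $V_t$ be the $t$'th gate. For a constant gate, $G_t^{-1}V_tG_{t-1}=\Id$. For a rotation on $i,j$, this matrix multiplies the two coordinates by $g_i/\max(g_i,g_j)$ and $g_j/\max(g_i,g_j)$ and then rotates them. In both cases it is a contraction on two coordinates.

Multiplying these matrices gives $M^{(m)}=G_mU$, with $U$ as in Lemma~\ref{lem:key}. Apply that lemma with error $\delta/\kappa$, multiply by $G_m$, and keep the top left block. The first $n$ diagonal entries of $G_m$ are at most $\kappa$, so the stated bounds follow.
\end{proof}

This rescaling does not work in case (b). Individual paths may have enormous products that cancel one another. Instead we recover $M(1)$ from a few unitary values of $M(z)$.

\begin{lemma}\label{lem:extrapolate}
Suppose the range is at most $\kappa$, and let $J\ge1$ be an integer. There are $a_0,\dots,a_J\in\C$ with
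\[
\sum_j|a_j|\le8^J,\qquad \Big\|M(1)-\sum_{j=0}^Ja_jM(\iota j/J)\Big\|\le\kappa^9\,4^{-J}.
\]
\end{lemma}
\begin{proof}
Let $z_j=\iota j/J$, and take the Lagrange weights $a_j=\prod_{k\ne j}(1-z_k)/(z_j-z_k)$. Since $|1-z_k|\le\sqrt2$,
\[
\sum_j|a_j|\le\sum_j\frac{(\sqrt2\,J)^J}{j!\,(J-j)!}=\frac{(2\sqrt2\,J)^J}{J!}\le(2\sqrt2\,e)^J\le8^J .
\]
Put $\omega(z)=\prod_j(z-z_j)$. Since $M$ is entire, Hermite's remainder formula gives
\[
M(1)-\sum_ja_jM(z_j)=\frac1{2\pi\iota}\oint_{|z|=9}\frac{\omega(1)}{\omega(z)}\,\frac{M(z)}{z-1}\,dz .
\]
On the contour, $|\omega(z)|\ge8^{J+1}$, and $\|M(z)\|\le\kappa^9$ by Lemma~\ref{lem:growth}. So the norm of the right side is at most $\frac98\kappa^9(\sqrt2/8)^{J+1}\le\kappa^94^{-J}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $J=\lceil5\lambda\rceil$, so that $\kappa^94^{-J}\le\delta/2$. Each $M(\iota j/J)$ is a product of $m$ unitary gates, where we regard a gate on one coordinate as a gate on two. Apply Lemma~\ref{lem:key} to it with
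\[
r'=\frac r{2(J+1)},\qquad \delta'=\frac\delta{2\cdot8^J}.
\]
Here $\log(1/\delta')=O(\lambda)$. We obtain $M(\iota j/J)=S_j+R_j+E_j$, where $S_j$ is $2^{O(\lambda^2m/r)}$-sparse and has norm $O(\lambda)$.

Let $S$ and $R$ be the entrywise real parts of $\sum_ja_jS_j$ and $\sum_ja_jR_j$. Taking the real part at most doubles the rank and does not increase the norm. Therefore $\rank R\le r$ and $\|S\|=O(8^J\lambda)\le(\kappa/\delta)^{O(1)}$. Summing $J+1$ matrices multiplies the sparsity by at most $J+1$, so $S$ is $2^{O(\lambda^2m/r)}$-sparse. Since $M(1)$ is real,
\[
\|M(1)-S-R\|\le\delta/2+8^J\delta'=\delta .
\]
Now keep the top left block. The last sentence of the theorem follows from Lemma~\ref{lem:growth}.
\end{proof}

\section{From Geometric to Algebraic Conditioning}

The algebraic condition number is at least the geometric one \cite{Apara}. Here is a weak converse. The new algorithm has no constant gates, so its algebraic condition number is $1$.

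\begin{theorem}\label{thm:converse}
Let an in-place algorithm with $m\ge n$ gates and geometric condition number $\kappa$ compute an orthogonal matrix $Q$. For $0<\delta\le1$ there is a product $V$ of $O(\kappa m^2/(n\delta^2))$ rotations, on $O(\kappa m/\delta^2)$ coordinates, such that
\[
\frac1n\sum_{i=1}^n\|V(e_i,0)-(Qe_i,0)\|^2\le\delta^2,
\]
where $e_1,\dots,e_n$ is the standard basis.
\end{theorem}

The proof combines two known devices: the wave variables of Fettweis \cite{Fe}, and the simulation of a catalytic unitary by repetition, due to Belovs, Jeffery and Yolcu \cite{BJY}.

\begin{proof}
Regard every gate as an invertible $2\times2$ matrix. Add identity gates so that every coordinate is touched; this at most doubles $m$. A \emph{wire} is an input, an output, or an internal connection from one gate to the next gate on the same coordinate.

To the wire at coordinate $i$ and time $t$, attach the two linear forms
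\[
v=(M^{(t)}x)_i,\qquad u=((M^{(t)})^{-T}x)_i .
\]
The product of their norms is at most $\kappa$. Multiply $v$ and divide $u$ by the same positive number so that the norms become equal, and hence at most $\sqrt\kappa$. On input and output wires we already have $v=u$, because $Q$ is orthogonal, so nothing changes there. After this rescaling each gate satisfies $v'=gv$ and $u'=g^{-T}u$ for some invertible $g$. Here primes mark the pair of outgoing wires.

On each wire put $a=(v+u)/2$ and $b=(v-u)/2$. At a gate we have $\langle v',u'\rangle=\langle v,u\rangle$, which says that
\[
\|a\|^2+\|b'\|^2=\|a'\|^2+\|b\|^2\qquad\text{for every }x.
\]
So some fixed $4\times4$ orthogonal matrix maps $(a,b')$ to $(a',b)$.

On the inputs $(a,b)=(x,0)$, and on the outputs $(a,b)=(Qx,0)$. Let $Zx$ list the values $a,b$ on all internal wires. The direct sum of the $4\times4$ matrices, composed with permutations, is a product $\Omega$ of $O(m)$ rotation gates. It satisfies
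\[
\Omega(x,0,Zx)=(Qx,0,Zx),\qquad \sum_i\|Ze_i\|^2\le2\kappa m .
\]
The inequality holds because there are at most $2m$ internal wires, and on each of them the squared norms of the forms $a$ and $b$ add up to at most $\kappa$.

Take $T=\lceil8\kappa m/(n\delta^2)\rceil$ registers of length $2n$, and one work register for the internal wires. The circuit $V$ has three stages.
\begin{enumerate}
\item Spread the input so that every register holds $(x/\sqrt T,0)$. This takes $n(T-1)$ rotations.
\item Apply $\Omega$ to each register in turn, together with the work register.
\item Apply the inverse of the first stage.
\end{enumerate}
This uses $O(mT)$ gates and $O(m+nT)$ coordinates.

If the work register starts at $Zx/\sqrt T$, every application of $\Omega$ restores it, and the output is exactly $Qx$. Since $V$ is orthogonal, starting the work register at zero instead gives
\[
\|V(x,0)-(Qx,0)\|\le2\|Zx\|/\sqrt T .
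\]
Squaring and summing over $x=e_i$ gives at most $8\kappa m/T\le\delta^2n$.
\end{proof}

\section{The Fourier Transform, a Conjecture, and Future Work}\label{sec:fourier}

Since $F$ is not rigid, the useful information about it in Theorem~\ref{thm:main} includes the bound on $\|S\|$. The simplest use of that bound addresses the extra-memory model, which \cite{Apara} lists as open.

\begin{corollary}\label{cor:fourier}
Let $\kappa\ge2$. With any amount of extra memory, computing $F$ takes $\Omega(n\log n/(\kappa\log^2\kappa))$ gates if the gain is at most $\kappa$. It takes $\Omega(n\log n/\kappa^{O(1)})$ gates if the range is at most $\kappa$.
\end{corollary}
\begin{proof}
We may assume that $n$ is large. Each of the first $n$ coordinates must be touched, so $m\ge n/2$.

Let $K$ be the bound on $\|S\|$ in Theorem~\ref{thm:main} for $\delta=1/4$. It does not depend on $r$, so we may choose $r=n/(4K+8)\le m$. Then $\|R\|\le K+2$, and both $|\tr F^TR|$ and $|\tr F^TE|$ are at most $n/4$. If $S$ is $s$-sparse, Cauchy--Schwarz in each row gives
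\[
n/2\le|\tr F^TS|\le nK\sqrt{2s/n},\qquad\text{so}\qquad s\ge n/(8K^2).
\]
If $K\le n^{1/4}$, then $\log s=\Omega(\log n)$, and the sparsity bounds of the theorem give the claim. Otherwise the claim follows from $m\ge n/2$.
\end{proof}

The polynomial loss in this proof comes from a single choice: the trace estimate forces $r$ to be about $n/K$. The following statement about $F$ alone would allow $r$ to be proportional to $n$.

\begin{conjecture}\label{conj:static}
There is a constant $c\in(0,1/2]$ with the following property for all large $n$ and all $K\ge2$. If $F=S+R+E$, where $\|S\|\le K$, $\rank R\le cn$, $\|E\|\le c$ and $S$ is $s$-sparse, then $s\ge n^{c/\log K}$.
\end{conjecture}

\begin{corollary}
Assume Conjecture~\ref{conj:static}, and let $\kappa\geq2$ and $0<\alpha\le1/2$. Then computing $F$ in place with algebraic condition number at most $\kappa$ takes $\Omega(n\log n/\log^3\kappa)$ gates. Computing $X_\alpha(F)$ takes $\Omega(n\log n/\log^2(1/\alpha))$ rotations.
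\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $r=cn\le m$ and $\delta=c$. In both cases of the theorem $\log K=O(\log\kappa)$, so the conjecture gives $\log s=\Omega(\log n/\log\kappa)$. Compare this with the sparsity bounds. For $X_\alpha(F)$, use the reduction in the proof of Corollary~\ref{cor:rigid}(iii).
\end{proof}

We have not been able to prove Conjecture~\ref{conj:static}. Our reason for proposing it is an analogy. The decomposition of \cite{AW} comes from polynomials that agree with parity on most inputs. Such interpolating polynomials become very large on the remaining inputs, and their degree is limited by the dimension argument of \cite{ABFR}. The conjecture asks for the same behaviour from an arbitrary sparse matrix.

Three further questions remain.
\begin{itemize}
\item Can $\lambda^2$ in Theorem~\ref{thm:main}(b) be replaced by $\lambda$? The second factor arises only because the rank budget is divided among $J+1$ evaluations.
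\item Is there a robustly rigid family computed by $O(n\log n)$ rotations?
\item Can the size in Theorem~\ref{thm:converse} be made linear in $m$ for fixed $\kappa$ and $\delta$?
\end{itemize}

\end{document}
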